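# CATE Generalization Under Potential Outcome Imputation: A Short Proof With Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputing missing potential outcomes brings the treatment groups of an observational study closer together, at the price of training on inexact labels. The main theorem of Aloui, Dong, Le and Tarokh quantifies this trade-off. It bounds the error of a Conditional Average Treatment Effect (CATE) estimator by a training loss, a distance to a randomized trial, and an imputation error. We show that the inequality is false as printed, even for noiseless outcomes in $[0,1]$. We then prove a corrected bound in three elementary steps and determine exactly which constants are admissible. For outcomes in $[0,1]$, the printed bound becomes true once its training-loss term is doubled, and no smaller factor suffices. We also give short proofs of guarantees for imputation by local regression.

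## 1 Introduction

CATE estimation from observational data is difficult because each individual reveals one potential outcome, and treated and untreated individuals may be distributed very differently. Aloui et al. (2025), cited below as [ADLT], respond by imputing the missing outcome for selected individuals and training on the enlarged dataset. Their method rests on the generalization bound [ADLT, Proposition 3.1]:

$$
\varepsilon_{\rm PEHE}(h)\le 4\big(\mathcal L+2V+\lambda b\big). \tag{$\star$}
$$

Here $\mathcal L$ is the loss on the augmented distribution, $V$ is the total variation distance to a randomized controlled trial (RCT), $\lambda$ is the fraction of imputed points, and $b$ is their mean squared error.

**We do not prove $(\star)$ at its printed strength, because it is false** (Proposition 3.1). We prove instead the strongest valid bounds of the same shape (Propositions 3.2 and 3.4). We also recover $(\star)$ itself under an explicit sufficient condition (Corollary 3.3).

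The key observation is that *at least half of the augmented data is factual, so factual errors can carry more weight than counterfactual ones at no extra cost*. The proof uses one scalar inequality twice and the definition of total variation once. It needs neither the consistency lemmas of [ADLT] nor a domain adaptation theorem.

Section 4 treats the two further guarantees of [ADLT], which concern local regression. We prove convergence to an RCT with a corrected estimate. We also prove the finite-sample Gaussian process (GP) bound with one of its terms removed. All proofs are in Appendix A.

**Related Works.** Shalit et al. (2017) bound the CATE error by twice the sum of the factual and counterfactual losses. Our first step is theirs with unequal weights. Our second step is the total variation argument in Theorem 1 of Ben-David et al. (2010). That theorem concerns the absolute loss of $[0,1]$-valued functions. Theorem B.6 of [ADLT] restates it for the squared loss, which has no triangle inequality, and the proof of $(\star)$ breaks there. Csillag et al. (2024) and Lin et al. (2025) give other bounds for learners trained on imputed outcomes. We know of no earlier correction of $(\star)$ or determination of its constants.

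For GP regression, [ADLT] follow the covering argument of Srinivas et al. (2012) and Lederer et al. (2019), with separate continuity estimates for the posterior mean and standard deviation. We keep the covering and control the Lipschitz constant of the residual directly from the prior. That idea is due to Takeno et al. (2025); see Qing et al. (2026, Lemmas 2.2 and 2.3). The reflection we use for it is classical symmetrization (Ledoux and Talagrand, 1991). We claim no novelty for these ingredients.

## 2 Theoretical Background

Let $X\in\mathcal X\subset\mathbb R^d$ be the covariates, $T\in\{0,1\}$ the treatment, $Y_0,Y_1$ the potential outcomes, and $Y=Y_T$. Assume positivity and unconfoundedness, and set $f(x,t)=\mathbb E[Y_t\mid X=x]$. Then $Y=f(X,T)+\eta$ with $\mathbb E[\eta\mid X,T]=0$.

Write $p_{\rm F}$ for the law of $(X,T)$ and $p_{\rm CF}$ for the law of $(X,1-T)$. As in the proof in [ADLT], the reference trial is

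$$p_{\rm RCT}=\tfrac12(p_{\rm F}+p_{\rm CF}),$$

which assigns treatment by a fair coin.

**Definition 2.1 (PEHE; Hill, 2011).** For a measurable hypothesis $h:\mathcal X\times\{0,1\}\to\mathbb R$ with error $e=h-f$,

$$\varepsilon_{\rm PEHE}(h)=\mathbb E\big(e(X,1)-e(X,0)\big)^2 .$$

**Definition 2.2 (Augmentation).** An augmentation consists of a region $\mathcal R\subset\mathcal X\times\{0,1\}$ and imputed outcomes $\tilde f:\mathcal R\to\mathbb R$. Put

$$
\beta=p_{\rm CF}(\mathcal R),\qquad q=p_{\rm CF}(\cdot\mid\mathcal R),\qquad \lambda=\frac{\beta}{1+\beta}\le\frac12,\qquad p_{\rm AF}=(1-\lambda)p_{\rm F}+\lambda q .
$$

When $\beta=0$, terms involving $q$ are omitted.

**Definition 2.3 (Terms of the bound).** With $V(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, set

$$
\mathcal L=(1-\lambda)\,\mathbb E\big(Y-h(X,T)\big)^2+\lambda\,\mathbb E_q(h-\tilde f)^2,
$$

$$
V=V(p_{\rm RCT},p_{\rm AF}),\qquad b=\mathbb E_q(\tilde f-f)^2,\qquad M=\sup|h-f| .
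$$

**Remark 2.4.** Proposition 3.2 and Corollary 3.3 hold for every probability measure $q$ and every $\lambda\in[0,\frac12]$. All our examples have the special form in Definition 2.2.

## 3 Understanding the Generalization Bound

We first show that a correction is needed.

**Proposition 3.1 (Counterexample).** *Inequality $(\star)$ fails for a noiseless randomized trial in which $f$, $\tilde f$ and $h$ take values in $[0,1]$.*

The example survives multiplication of all outcomes by any positive constant, so no bound on their range rescues $(\star)$. Our main result is the following replacement.

**Proposition 3.2 (Generalization Bound).** *For every hypothesis $h$ with $M<\infty$ and every $s>1$,*

$$
\varepsilon_{\rm PEHE}(h)\le 2(s+1)\left(\mathcal L+\frac{M^2V}{s}+\frac{\lambda b}{s-1}\right). \tag{1}
$$

*In particular, $s=2$ gives $\varepsilon_{\rm PEHE}(h)\le 6\mathcal L+3M^2V+6\lambda b$. If $M^2\le3$, then $s=3$ gives*

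$$
\varepsilon_{\rm PEHE}(h)\le 4\big(2\mathcal L+2V+\lambda b\big). \tag{2}
$$

The same argument identifies the term missing from $(\star)$.

**Corollary 3.3 (The Printed Constants).** *Suppose $M,b<\infty$, and let $\kappa=\mathbb E_q[(h-\tilde f)(\tilde f-f)]$. Then*

$$
\varepsilon_{\rm PEHE}(h)\le 4\big(\mathcal L+M^2V+\lambda b+2\lambda\kappa\big).
$$

*Hence $(\star)$ holds whenever $M^2\le2$ and $\kappa\le0$. This includes the case where $f,\tilde f,h$ are all $\{0,1\}$-valued.*

None of the constants in (1) can be improved.

**Proposition 3.4 (Optimality).** *Let $A,B,C\ge0$. The inequality*

$$\varepsilon_{\rm PEHE}(h)\le A\,\mathcal L+C\,M^2V+B\,\lambda b$$

*holds for all distributions, augmentations and hypotheses with $M<\infty$ if and only if*

$$
A>4,\qquad B\ge\frac{2A}{A-4},\qquad C\ge\frac{2A}{A-2}.
$$

*The boundary values are the coefficients of (1) with $s=A/2-1$.*

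**Interpretation.** The qualitative message of [ADLT] stands: the CATE error is small when the training loss, the imbalance and the imputation error are all small. Two things change.

First, the fitting error $h-\tilde f$ and the imputation error $\tilde f-f$ can point in the same direction. For this reason the coefficient $4$ on $\mathcal L$ is never admissible. If the printed coefficient $B=4$ is kept, then $A\ge8$, so the doubling in (2) is necessary.

Second, $V$ does not change when outcomes are rescaled, while the other terms scale quadratically. A bound valid at all scales with a fixed coefficient on $V$ would therefore imply one with $C=0$, which Proposition 3.4 excludes. A scale factor such as $M^2$ is unavoidable.

## 4 Guarantees for Imputation From Local Regression

It remains to control $V$ and $b$. Given an i.i.d. sample of size $n$, the neighbor rule of [ADLT] places $(x,t)$ in $\mathcal R_n$ when at least $k$ sampled individuals with treatment $t$ lie within distance $\epsilon$ of $x$. We use Euclidean distance and keep $k$ and $\epsilon>0$ fixed. Let $p^t_{\rm AF}$ be the covariate law in group $t$ under $p_{\rm AF}$.

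**Proposition 4.1 (Convergence to RCT).** *Every augmentation satisfies*

$$V\le\tfrac12(1-\beta),\qquad V(p^1_{\rm AF},p^0_{\rm AF})\le1-\beta .$$

*Under the neighbor rule, $\beta\to1$ almost surely as $n\to\infty$.*

This yields the convergence asserted in [ADLT, Proposition 4.2]. It does not yield the explicit estimates in their Propositions 4.1 and 4.2, which also fail as printed (Remark A.1).

For the imputation error, fix a treatment $t$ and write $f$ for $f(\cdot,t)$. We use the Bayesian model on which the argument of [ADLT] relies.

**Assumption 4.2.** The set $\mathcal X$ is bounded, and $f$ is a centered GP with continuous kernel $K$ and Lipschitz sample paths. We observe $y_i=f(x_i)+\eta_i$ for $i\le m$, where the $\eta_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ and are independent of $f$. The points $x_i$ and a region $S\subset\mathcal X$ of diameter $r>0$ are fixed, or are independent of $(f,\eta)$ and conditioned upon.

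With $G=K(\mathbf x,\mathbf x)+\sigma^2I$, the posterior mean and the largest posterior variance on $S$ are

$$
\tilde f(x)=K(x,\mathbf x)G^{-1}\mathbf y,\qquad v=\sup_{x\in S}\big(K(x,x)-K(x,\mathbf x)G^{-1}K(\mathbf x,x)\big).
$$

Given $\delta\in(0,1)$, choose $L_f$ with $\mathbb P(\operatorname{Lip}f>L_f)\le\delta/4$. Such a number exists and does not depend on $m$.

**Proposition 4.3 (Finite-Sample Error).** *Under Assumption 4.2, if $m^2r\delta\ge36$, then with probability at least $1-\delta$,*

$$
\sup_S|f-\tilde f|\le\sqrt{d\,v\log\frac{m^2r}{\delta}}+\frac{6L_f}{m}\sqrt{\frac r\delta}.
$$

**Remark 4.4.** The bound in [ADLT, Proposition 4.7] is

$$\Big(\sqrt{C_K/m}+\sqrt v\Big)\sqrt{d\log\frac{1+m^2r}{\delta}}+\mathcal O(1/m),$$

where $C_K$ depends on the kernel and the noise level. For fixed $r$ and $\delta$, Proposition 4.3 implies this with the $C_K$ term deleted. Its proviso excludes only finitely many $m$. Applying it to both treatments with $\delta/2$ gives [ADLT, Proposition 4.9], and squaring the result bounds $b$.

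## 5 Conclusion

The generalization bound of [ADLT] omits a cross term and a scale factor. A weighted inequality for the square of a sum repairs it in three steps and produces every admissible choice of constants. The accompanying convergence and GP guarantees follow from a comparison of measures and a reflection.

## A Proofs of the Theoretical Results

### A.1 Proof of Proposition 3.1

Let $T$ be a fair coin independent of $X$, let $\eta=0$, and impute every missing outcome. Take

$$f(x,t)=1-t,\qquad h(x,t)=t,\qquad \tilde f(x,t)=\tfrac12 .$$

Then $\lambda=\frac12$ and $p_{\rm AF}=p_{\rm RCT}$, so $V=0$. Also $\mathcal L=\frac12\cdot1+\frac12\cdot\frac14=\frac58$ and $\lambda b=\frac18$. The right side of $(\star)$ is therefore $3$. The true effect is $-1$ and the estimated effect is $1$, so the left side is $4$. ∎

### A.2 Proof of Proposition 3.2 and Corollary 3.3

*Proof of Proposition 3.2.* For $c>0$, expanding $(\sqrt c\,u\mp w/\sqrt c)^2\ge0$ gives

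$$(u\pm w)^2\le(1+c)u^2+(1+1/c)w^2. \tag{3}$$

*Step 1.* Up to sign, $e(X,1)-e(X,0)$ equals $e(X,T)-e(X,1-T)$. Apply (3) with $c=s$, and use $p_{\rm CF}=2p_{\rm RCT}-p_{\rm F}$:

$$
\frac{\varepsilon_{\rm PEHE}(h)}{2(s+1)}\le\frac12\,\mathbb E_{\rm F}e^2+\frac1{2s}\,\mathbb E_{\rm CF}e^2=\frac{s-1}{2s}\,\mathbb E_{\rm F}e^2+\frac1s\,\mathbb E_{\rm RCT}e^2 .
$$

*Step 2.* The positive part of $p_{\rm RCT}-p_{\rm AF}$ has mass $V$, and $0\le e^2\le M^2$. Hence

$$\mathbb E_{\rm RCT}e^2\le(1-\lambda)\mathbb E_{\rm F}e^2+\lambda\mathbb E_qe^2+M^2V.$$

Insert this into Step 1 and use $\frac12\le1-\lambda$. For every $s\ge1$ we obtain

$$
\frac{\varepsilon_{\rm PEHE}(h)}{2(s+1)}\le(1-\lambda)\,\mathbb E_{\rm F}e^2+\frac\lambda s\,\mathbb E_qe^2+\frac{M^2V}{s}. \tag{4}
$$

*Step 3.* Since $\mathbb E[\eta\mid X,T]=0$, we have $\mathbb E_{\rm F}e^2\le\mathbb E(Y-h(X,T))^2$. By (3) with $c=s-1>0$,

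$$\frac{e^2}{s}\le(h-\tilde f)^2+\frac{(\tilde f-f)^2}{s-1}.$$

Substituting these two estimates into (4) gives (1). ∎

*Proof of Corollary 3.3.* Take $s=1$ in (4), bound $\mathbb E_{\rm F}e^2$ as in Step 3, and expand

$$\mathbb E_qe^2=\mathbb E_q(h-\tilde f)^2+b+2\kappa.$$

If $f,\tilde f,h$ are $\{0,1\}$-valued, then $M\le1$. The product $(h-\tilde f)(\tilde f-f)$ is then either $0$ or $-1$, so $\kappa\le0$. ∎

### A.3 Proof of Proposition 3.4

Sufficiency is (1) with $s=A/2-1$. For necessity, let $X$ be uniform on $[0,1]$, let $f=0$ and $\eta=0$, and let $T$ be independent of $X$ with $\mathbb P(T=1)=\pi\in(0,1)$. We apply the assumed inequality to two examples and let $\pi\to0$.

*The constants $A$ and $B$.* Impute every missing outcome, so that $V=0$ and $\lambda=\frac12$. For real $u,w$, set

$$h(\cdot,0)=\tilde f(\cdot,0)=-u,\qquad h(\cdot,1)=u+w,\qquad\tilde f(\cdot,1)=w.$$

Then $\varepsilon_{\rm PEHE}=(2u+w)^2$, while $\mathcal L\to u^2$ and $\lambda b\to w^2/2$. Therefore

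$$(A-4)u^2-4uw+(B/2-1)w^2\ge0\quad\text{for all }u,w .$$

This forces $A>4$ and $(A-4)(B/2-1)\ge4$, that is, $B\ge2A/(A-4)$.

*The constant $C$.* Put $s=A/2-1>1$ and fix $p\in(0,1)$. Impute exactly when $x>p$, with $\tilde f=0$. Then $b=0$ and $1-\lambda=1/(2-p)$. Set $h=0$ for $x>p$, and set $h(x,0)=-1/s$ and $h(x,1)=1$ for $x\le p$. Thus $M=1$ and $\varepsilon_{\rm PEHE}=p(1+1/s)^2$.

As $\pi\to0$, the density of $p_{\rm AF}$ tends to $0$ on $[0,p]\times\{1\}$ and to $1/(2-p)>\frac12$ elsewhere. Hence $V\to p/2$ and $\mathcal L\to p/((2-p)s^2)$. Dividing by $p$ and letting $p\to0$ gives

$$\Big(1+\frac1s\Big)^2\le\frac{A}{2s^2}+\frac C2=\frac{s+1}{s^2}+\frac C2 .$$

So $C\ge2(s+1)/s=2A/(A-2)$. ∎

### A.4 Proof of Proposition 4.1

Two probability measures that dominate a common measure of mass $a$ are within total variation distance $1-a$.

Both $p_{\rm RCT}$ and $p_{\rm AF}$ dominate $\frac12(p_{\rm F}+p_{\rm CF}|_{\mathcal R})$, which has mass $(1+\beta)/2$. This gives the first bound.

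Let $I$ be the event $\{(X,1-T)\in\mathcal R\}$, which has probability $\beta$. Then $p^t_{\rm AF}$ is the law of $X$ given $\{T=t\}\cup I$. Both group laws therefore dominate $\mathbb P(X\in\cdot\,,I)$, which gives the second bound.

Finally, let $x$ lie in the support of $X$. By positivity, the event $\{\|X-x\|\le\epsilon,\ T=t\}$ has positive probability, so $\mathbb P((x,t)\notin\mathcal R_n)\to0$. Dominated convergence gives $\mathbb E[1-\beta]\to0$. Since $\mathcal R_n$ increases with $n$, the convergence is also almost sure. ∎

**Remark A.1.** In both examples below, $X$ is independent of $T$.

[ADLT, Proposition 4.1] bounds the probability of having fewer than $k$ neighbors among $n$ individuals of the other group by $\mathcal O(n^k\gamma^n)$. Here $\gamma$ is the probability that an independent treated–control pair is at distance at least $\epsilon$. Take $k=1$, and let $X$ take two distant values with probabilities $0.9$ and $0.1$. Then $\gamma=0.18$, but the probability of having no neighbor is at least $0.1\cdot0.9^n$.

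For [ADLT, Proposition 4.2], whose proof treats the region as given, take $\mathcal R=S\times\{0,1\}$ with $\mathbb P(X\in S)=\frac12$. Let $\mathbb P(T=1)\to0$. Then $p^0_{\rm AF}$ tends to the law of $X$, and $p^1_{\rm AF}$ tends to the law of $X$ given $X\in S$. Their distance tends to $\frac12$, while all three terms of the printed bound tend to $0$.

### A.5 Proof of Proposition 4.3

Let $W=f-\tilde f$. The formula for $\tilde f$ shows that $W$ is a centered Gaussian process, uncorrelated with $\mathbf y$, with variance at most $v$ on $S$.

*Reflection.* Because $W$ and $\tilde f$ are uncorrelated, $f'=\tilde f-W$ has the same covariance as $f=\tilde f+W$. Both are centered Gaussian processes with continuous paths. Lipschitz constants of continuous functions are determined on a countable dense set, so $\operatorname{Lip}f'$ and $\operatorname{Lip}f$ have the same law. Since $W=(f-f')/2$,

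$$\mathbb P(\operatorname{Lip}W>L_f)\le2\,\mathbb P(\operatorname{Lip}f>L_f)\le\delta/2 .$$

*Covering.* Put $\rho=6\sqrt{r/\delta}/m$. The hypothesis $m^2r\delta\ge36$ says that $\rho\le r$. Let $N\subset S$ be a maximal set with pairwise distances greater than $\rho$, so that every point of $S$ is within $\rho$ of $N$. The balls of radius $\rho/2$ around the points of $N$ are disjoint and lie in a ball of radius $r+\rho/2$. Comparing volumes gives

$$|N|\le(3r/\rho)^d=\big(m\sqrt{r\delta}/2\big)^d .$$

Let $a=\sqrt{d\log(m^2r/\delta)}$. A standard normal $Z$ satisfies $\mathbb P(|Z|>a)\le e^{-a^2/2}$, so

$$\mathbb P\Big(\max_N|W|>a\sqrt v\Big)\le|N|\big(m\sqrt{r/\delta}\big)^{-d}\le(\delta/2)^d\le\delta/2 .$$

Outside these two exceptional events, $\sup_S|W|\le a\sqrt v+\rho L_f$, which is the claimed bound. ∎
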